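\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\one{{\mathbf{1}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Optimal frames for consistent reconstruction]{Optimal frames for consistent reconstruction: \\ symmetric norms and an integral test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal in $\R^d$ is observed through $N$ unit-norm linear measurements with independent noise uniform on $[-\delta,\delta]$, and is estimated by an arbitrary vector that fits the data to within $\delta$. We ask how the measurement vectors should be chosen when the error is not measured in the Euclidean norm. For all $N\geq d$ and every norm that is invariant under permutations and sign changes, we determine the least possible expected worst case error up to absolute constants. In the maximum norm it is of order $\delta\min\{1,d\sqrt{\ln(ed)}/N\}$, whereas uniformly random vectors give at least $\delta d^{3/2}/(5N)$. The optimal frames are explicit, and are built from sign matrices of different sizes superposed with a prefix code. It follows that a tail $e^{-\omega(t)}$ can be imposed on the rescaled coordinate errors of all consistent estimates exactly when $\int_1^\infty \omega(t)t^{-3}dt<\infty$. In particular, no frame is optimal in all $\ell^p$ norms at once, and the unavoidable loss is of exact order $\sqrt{\ln\ln d}$.
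\end{abstract}

\maketitle

\section{Introduction}

Let $x\in\R^d$ be an unknown signal, and let $\Phi=\{\varphi_n\}_{n=1}^N$ be a {\em frame}, by which we always mean a spanning family of Euclidean unit vectors in $\R^d$. Suppose that the available data are
\begin{equation}\label{data}
q_n=\langle x,\varphi_n\rangle+\epsilon_n,\qquad 1\leq n\leq N,
\end{equation}
where the $\epsilon_n$ are independent and uniform on $[-\delta,\delta]$. A vector $\widetilde x$ is a {\em consistent estimate} if
\begin{equation}\label{consistent}
|\langle\widetilde x,\varphi_n\rangle-q_n|\leq\delta,\qquad 1\leq n\leq N.
\end{equation}
We write $r=N/d$ for the redundancy of the frame.

Consistent estimates come from quantization theory, where they are used because their error decays like $1/r$, against $1/\sqrt r$ for linear reconstruction, \cite{GVT, RG}. Powell and Whitehouse \cite{PW} showed that one does not even have to choose among the solutions of \eqref{consistent}. If the $\varphi_n$ are independent and uniform on the sphere and $N\geq Cd\ln d$, then the worst solution has expected Euclidean error at most $C\sqrt d\,\delta/r$.

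That is an error of order $\delta/r$ per coordinate on average, but it does not say how the error is shared among the coordinates. For uniformly random frames, a consistent estimate can in fact put an error of order $\sqrt d\,\delta/r$ into a single coordinate (Proposition \ref{random-prop}). This leads to the question studied here. {\em How evenly can the choice of frame force the error of every consistent estimate to be spread?}

The errors $\widetilde x-x$ of the consistent estimates fill out the {\em error polytope}
\begin{equation}\label{PN}
P_N=\{u\in\R^d: |\langle u,\varphi_n\rangle-\epsilon_n|\leq\delta \hbox{ for } 1\leq n\leq N\}.
\end{equation}
Call a norm $\|\cdot\|$ on $\R^d$ {\em symmetric} if it is unchanged by permutations and sign changes of the coordinates. The {\em worst case error} in this norm is
\begin{equation}\label{WN}
W_N=\max\{\|u\|:u\in P_N\},
\end{equation}
and we write $W_{N,p}$ when the norm is $\|\cdot\|_p$. In precise terms, the problem is to minimize $\E W_N$ over all frames, for an arbitrary symmetric norm.

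\subsection*{Overview and main results}
Call a sequence $a\in(0,\infty]^d$ a {\em profile} if
\begin{equation}\label{profile}
\sum_{k=1}^d\frac{1}{k\,a_k^2}\leq 1,
\end{equation}
and, with the minimum taken in each coordinate, let
\begin{equation}\label{Gamma}
\Gamma=\inf\big\{\,\|\min(1,a/r)\| : a \hbox{ is a profile}\,\big\}.
\end{equation}
We prove that there are absolute constants $c,C>0$ such that, for all $N\geq d$ and every symmetric norm,
\begin{equation}\label{main}
c\,\delta\,\Gamma\ \leq\ \inf_\Phi\E W_N\ \leq\ \inf_\Phi\big(\E W_N^2\big)^{1/2}\ \leq\ C\,\delta\,\Gamma .
\end{equation}
The upper bound is Theorem \ref{upper-thm}. Given a nonincreasing profile, it provides an explicit frame for which, with high probability, the $k$th largest coordinate error of every consistent estimate is $\mathcal O((1+a_k)\delta/r)$, for all $k$ at once. The lower bound is Theorem \ref{lower-thm}, which makes no assumption on the frame.

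Condition \eqref{profile} can be read as an energy budget. Coordinate errors of size $T\delta/r$ are suppressed efficiently only by entries of the frame vectors whose size is about $1/T$. Different values of $T$ therefore compete for the same unit of energy.

Section \ref{background-sec} reviews earlier work and fixes notation. Section \ref{standard-sec} examines two standard frames in the maximum norm. Section \ref{matrix-sec} constructs the matrix from which the optimal frames are made, and Sections \ref{upper-sec} and \ref{lower-sec} prove the two halves of \eqref{main}. Section \ref{cor-sec} evaluates \eqref{main} for $\ell^p$ and Orlicz norms.

\section{Background and notation}\label{background-sec}

\subsection{Error bounds and frame design for uniform noise}
Lower bounds of order $1/N^2$ for the mean squared error go back to Thao and Vetterli \cite{TV} in quantization, and to Rangan and Goyal \cite{RG} in the model \eqref{data}. The closest work to the present one is \cite{PW}. By Corollary 6.2 there, independent uniform vectors on the sphere satisfy
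\begin{equation}\label{PW-bound}
\E W_{N,2}^2\leq C\delta^2d^3/N^2\qquad\hbox{for } d\geq 2,\ N\geq Cd\ln d.
\end{equation}
Jacques \cite{J} bounds the Euclidean error of consistent estimates uniformly over the signal, for dithered Gaussian measurements. Yi and Neykov \cite{YN} give Euclidean upper bounds for a range of random designs, together with a minimax lower bound. Lin, Martin and Yang \cite{LMY} propose a design criterion for nonregular models that is based on the Hellinger distance.

These results concern either the Euclidean norm or a fixed dimension, in which all norms are equivalent. We know of no earlier determination of the best frame for \eqref{WN}, with its dependence on $d$, for the maximum norm or for general symmetric norms. The classical tools used below are credited where they appear.

The only information about the noise that the upper bound needs is contained in the following variant of \cite[Example 2.1]{PW}.

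\begin{example}[A repeated measurement]\label{repeat-ex}
Let $\delta=1$, and suppose that a unit vector $\theta$ occurs $m\geq 1$ times in the frame, with noise values $\epsilon_1,\dots,\epsilon_m$. Every $u\in P_N$ satisfies
$$|\langle u,\theta\rangle|\leq\xi:=\max\Big\{\min_{n\leq m}(1+\epsilon_n),\ \min_{n\leq m}(1-\epsilon_n)\Big\}\leq 2.$$
For $0\leq t\leq 2$ we have $(1-t/2)^m\leq\Pr[\xi>t]\leq 2e^{-mt/2}$. Integrating the upper bound gives
\begin{equation}\label{xi-mgf}
\E e^{m\xi/16}\leq 9/7<\sqrt e.
\end{equation}
\end{example}

\subsection{Preliminaries and notation}
The letters $c,C$ denote positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\leq f\leq Cg$. Since $P_N$ scales with $\delta$, we take $\delta=1$ in all proofs. The standard basis is $\{e_i\}$, the indicator vector of a set $A$ is $\one_A$, and $\one=(1,\dots,1)$. The nonincreasing rearrangement of $|u_1|,\dots,|u_d|$ is $u^*$.

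By convexity, a symmetric norm does not increase when the moduli of the coordinates are decreased, or when the coordinates in a set are replaced by their average. In particular,
\begin{equation}\label{one-A}
\|\one\|\leq (d/|A|)\,\|\one_A\|\qquad\hbox{for } A\neq\emptyset.
\end{equation}

Sorting a profile into nonincreasing order does not increase the sum in \eqref{profile}. So the infimum in \eqref{Gamma} may be restricted to nonincreasing profiles, and these satisfy
\begin{equation}\label{profile-lower}
a_k^2\geq\sum_{l=k}^d\frac1l .
\end{equation}
Thus $a_k\geq 1/2$ for $k\leq\lceil d/2\rceil$, and \eqref{one-A} yields
\begin{equation}\label{baseline}
\|\one\|/r\leq 4\,\|\min(1,a/r)\|.
\end{equation}
We also use the elementary bounds $\ln((l+1)/k)\leq\sum_{i=k}^l 1/i\leq 1+\ln(l/k)$ for integers $1\leq k\leq l$, and $1-t\geq e^{-2t}$ for $0\leq t\leq 1/2$.

\section{Error polytope size in the coordinate directions}\label{standard-sec}

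This section shows that the two most obvious frames are not optimal in the maximum norm. For the frames in \eqref{PW-bound}, the worst error in one coordinate is already as large as the Euclidean bound allows.

\begin{proposition}\label{random-prop}
If $N\geq d$ and the $\varphi_n$ are independent and uniform on the sphere, then $\E W_{N,\infty}\geq\delta\sqrt d/(5r)$.
\end{proposition}

\begin{proof}
First fix the frame, and let $A$ be the matrix with rows $\varphi_n$. The map $u\mapsto\epsilon-Au$ carries $P_N$ onto the slice of $[-1,1]^N$ through $\epsilon$ parallel to the range of $A$. It multiplies volume by $\det(A^TA)^{1/2}\leq r^{d/2}$.

By Fubini's theorem, the expected reciprocal volume of this slice is $2^{-N}$ times the volume of the projection of the cube onto $({\rm range}\,A)^\perp$. That projection is a zonotope. Its volume is $2^{N-d}$ times the sum of the moduli of the maximal minors of a matrix with $N-d$ orthonormal rows, see \cite{Sch}. The squares of these minors sum to $1$, so
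$$\E\big[1/\vol P_N\big]\leq 2^{-d}\binom Nd^{1/2}r^{d/2}\leq(\sqrt e\,r/2)^d\leq r^d.$$
Jensen's inequality gives $\E(\vol P_N)^{1/d}\geq 1/r$.

Urysohn's inequality \cite{Sch} states that the average of $\max_{u\in P_N}\langle u,\theta\rangle$ over unit vectors $\theta$ is at least $(\vol P_N/\vol B_2^d)^{1/d}$, where $B_2^d$ is the Euclidean unit ball. Also $(\vol B_2^d)^{1/d}\leq\sqrt{2\pi e/d}\leq 5/\sqrt d$. For a uniformly random frame the law of $P_N$ is rotation invariant, and hence $\E\max_{u\in P_N}u_1\geq\sqrt d/(5r)$.
\end{proof}

\begin{example}[The repeated standard basis]\label{basis-ex}
Let $r$ be an integer and measure each $e_i$ exactly $r$ times. With $\delta=1$, the error $W_{N,\infty}$ is the maximum of $d$ independent copies of the variable $\xi$ in Example \ref{repeat-ex}. Each copy exceeds $\min\{1,(\ln d)/r\}$ with probability at least $1/d$. Hence $\E W_{N,\infty}\geq\frac12\min\{1,(\ln d)/r\}$.
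\end{example}

We will see that the best possible factor in place of $\sqrt d$ or $\ln d$ is $\sqrt{\ln d}$.

\section{Sign matrices and prefix codes}\label{matrix-sec}

We shall bound each coordinate of $u\in P_N$ by an average of many independent random variables. Long averages are more reliable, but they come with a larger multiplier. The aim of this section is to obtain such bounds for all lengths from one matrix.

\subsection{Sign matrices with nearly orthogonal columns}
The following construction is the classical one behind Gold sequences, \cite{Go}. We include the short proof.

\begin{lemma}\label{gold-lem}
Let $m\geq 2$ be a power of two, and let $b\leq m^2$. There is an $m\times b$ matrix with entries $\pm1$ in which any two different columns have inner product of modulus at most $2\sqrt m$.
\end{lemma}

\begin{proof}
Index the rows by the elements $y$ of the field $\mathbb F_m$, and the columns by $b$ distinct pairs $(\alpha,\beta)\in\mathbb F_m^2$. Take the entries $(-1)^{\Tr(\alpha y^3+\beta y)}$, where $\Tr$ is the trace to $\mathbb F_2$. The inner product of two columns is a sum $S=\sum_y(-1)^{\Tr(\alpha y^3+\beta y)}$ with $(\alpha,\beta)\neq(0,0)$. If $\alpha=0$ then $S=0$. Otherwise, since $\Tr(z)=\Tr(z^2)$,
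$$S^2=\sum_h(-1)^{\Tr(\alpha h^3+\beta h)}\sum_y(-1)^{\Tr(y^2(\alpha h+\alpha^2h^4))}.$$
The inner sum vanishes unless $\alpha h+\alpha^2h^4=0$. This equation has at most four roots, so $S^2\leq 4m$.
\end{proof}

\subsection{Superposing the scales}
Index the coordinates of $\R^D$ by $0,\dots,D-1$. A {\em block of level $j$} is a set of the form $\{l4^j,\dots,(l+1)4^j-1\}$.

For a single level, the next inequality is the usual coherence argument of sparse approximation, as in \cite{DH}. To combine the levels we modulate them by Walsh functions indexed by a prefix code. The orthogonality that results is the one familiar from wavelet packets, \cite{CW}.

\begin{proposition}\label{matrix-prop}
Let $J\geq2$ and let $D$ be a multiple of $4^J$. For $2\leq j\leq J$ let $w_j=2^{-\ell_j}$, where $1\leq\ell_j\leq j$ are integers and $\sum_jw_j\leq1$. There is a $D\times D$ matrix $V$, whose rows have Euclidean norm at most $2$, such that
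\begin{equation}\label{local-ineq}
|u_i|\leq\frac{1}{2^j\sqrt{w_j}}\sum_{n\in B}\big(|(Vu)_n|+2|u_n|\big)
\end{equation}
for every $u\in\R^D$, every block $B$ of level $2\leq j\leq J$, and every $i\in B$.
\end{proposition}

\begin{proof}
Since $\sum_j2^{-\ell_j}\leq 1$, Kraft's theorem \cite[Theorem 5.2.1]{CT} provides binary words $(c^j_0,\dots,c^j_{\ell_j-1})$, none of which is a prefix of another. If $n=\sum_ln_l2^l$ in binary, let
$$\chi_j(n)=(-1)^{\sum_{l<\ell_j}c^j_ln_l}.$$
The integer $m_j=4^jw_j$ is a power of two and $m_j^2\geq4^j$. Let $G_j$ be the $m_j\times4^j$ matrix of Lemma \ref{gold-lem}, with rows and columns numbered from $0$.

If $n$ and $i$ lie in the same block of level $j$, let $n'$ and $i'$ be their residues modulo $4^j$, and put
$$V_j(n,i)=2^{-j}\sqrt{w_j}\ \chi_j(n)\ G_j\big(\lfloor n'/2^{\ell_j}\rfloor,\ i'\big).$$
Put $V_j(n,i)=0$ otherwise, and let $V=\sum_jV_j$.

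The $n$th rows of $V_j$ and $V_k$ overlap in $4^{\min(j,k)}$ places. So the squared norm of a row of $V$ is at most
$$\sum_{j,k}2^{-|j-k|}\sqrt{w_jw_k}\leq3\sum_jw_j\leq 3.$$

Let $j\neq k$ and $\ell=\min(\ell_j,\ell_k)$. On each dyadic interval of length $2^\ell$, every column of $V_j$ is a multiple of $\chi_j$, and every column of $V_k$ is a multiple of $\chi_k$. The words $c^j$ and $c^k$ differ in one of their first $\ell$ letters, so $\chi_j\chi_k$ sums to zero on that interval. Therefore $V_j^TV_k=0$, and
\begin{equation}\label{decode}
V_j^T(Vu)=V_j^TV_ju.
\end{equation}

On a block of level $j$, each row of $G_j$ is used $2^{\ell_j}$ times, so $V_j^TV_j$ equals $4^{-j}G_j^TG_j$ there. Its diagonal entries are $w_j$, and its other entries have modulus at most $2\cdot2^{-j}\sqrt{w_j}$. The $i$th coordinate of \eqref{decode} now gives
$$w_j|u_i|\leq2^{-j}\sqrt{w_j}\sum_{n\in B}\big(|(Vu)_n|+2|u_n|\big),$$
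which is \eqref{local-ineq}.
\end{proof}

\section{Upper bounds for multiscale frames}\label{upper-sec}

Our first main theorem shows that every profile can be enforced. The frame depends on the profile but not on the norm.

\begin{theorem}\label{upper-thm}
Let $N\geq d$ and let $a$ be a nonincreasing profile. There is a frame of $N$ vectors such that, for every $s\geq0$, with probability at least $1-e^{-s}$,
\begin{equation}\label{order-stat}
\forall\,u\in P_N,\ \ \forall\,1\leq k\leq d,\qquad u_k^*\leq C(1+s)\,\delta\min\Big\{1,\frac{1+a_k}{r}\Big\}.
\end{equation}
For this frame, $(\E W_N^2)^{1/2}\leq C\delta\|\min(1,a/r)\|$ in every symmetric norm.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{order-stat} and \eqref{baseline} by integrating in $s$. Any frame that contains the standard basis satisfies $|u_i|\leq2$ on $P_N$, and this proves \eqref{order-stat} when $r<18$. Assume from now on that $r\geq18$.

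\medskip
\noindent {\em Step I.} We begin by choosing the weights. Let $J\geq2$ be the least integer with $4^J\geq\ln(ed)$. Put $v_2=0$, and for $3\leq j\leq J$ put
$$K_j=\{l\in\mathbb N: de^{-4^{j-1}}\leq l<de^{-4^{j-2}}\},\qquad v_j=\sum_{l\in K_j}\frac1{l\,a_l^2}.$$
The sets $K_j$ are disjoint, so $\sum_jv_j\leq1$. Let $w_j$ be the largest power of two that does not exceed $\max\{2^{-j},v_j/2\}$. Then $2^{-j}\leq w_j\leq1/2$, $w_j\geq v_j/4$, and $\sum_jw_j\leq1$. Set $T_j=2^j/\sqrt{w_j}$.

Given $1\leq k\leq d$, let $j=j(k)$ be the least $j\geq2$ with $k\geq de^{-4^j}$. Note that $j(k)\leq J$. We claim that
\begin{equation}\label{Tj-bound}
T_{j(k)}\leq8(1+a_k).
\end{equation}
If $j=2$ then $T_j\leq8$. If $j\geq3$ then $de^{-4^{j-1}}>k\geq1$, and so
$$\sum_{l\in K_j}\frac1l\geq4^{j-1}-4^{j-2}-\ln2\geq\frac{4^j}8.$$
Since $a_l\leq a_k$ on $K_j$, we get $w_j\geq4^j/(32a_k^2)$. Thus $T_j\leq6a_k$, and \eqref{Tj-bound} holds.

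\medskip
\noindent {\em Step II.} Next we define the frame. Let $D$ be the least multiple of $4^J$ with $D\geq d$. Since $4^J\leq16d$, we have $D\leq17d$. Regard $\R^d$ as the span of the first $d$ coordinates of $\R^D$, and let $V$ be the matrix of Proposition \ref{matrix-prop}.

Restrict the rows of $V$ to $\R^d$, discard those that vanish, and normalize the others. Together with $e_1,\dots,e_d$, this gives a list of at most $18d$ unit vectors. The frame consists of $m=\lfloor r/18\rfloor\geq r/36$ copies of each vector in the list, completed to $N$ vectors in any way.

By Example \ref{repeat-ex}, there are independent variables $\xi_n,\xi_n'\geq0$ satisfying \eqref{xi-mgf} such that $|u_n|\leq\xi_n$ and $|(Vu)_n|\leq2\xi_n'$ for all $u\in P_N$. For padded coordinates and discarded rows, the corresponding variable is zero. For a block $B$ of level $j$, let
$$Z_B=\frac{m}{16\,|B|}\sum_{n\in B}(\xi_n+\xi_n').$$
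Then \eqref{xi-mgf} and \eqref{local-ineq} give
\begin{equation}\label{block-bound}
\E e^{|B|Z_B}\leq e^{|B|},\qquad\hbox{and}\qquad |u_i|\leq\frac{32}m\,T_jZ_B\quad\hbox{for all } u\in P_N,\ i\in B.
\end{equation}

\medskip
\noindent {\em Step III.} Call a block bad if $Z_B>3+s$. By \eqref{block-bound}, a block of level $j$ is bad with probability at most $e^{-4^j(2+s)}$. By Markov's inequality, the probability that at least $de^{-4^j}$ of the $d$ coordinates lie in bad blocks of level $j$ is at most $e^{-4^j(1+s)}$. The sum of these probabilities over $j\geq2$ is at most $e^{-s}$.

Outside these events, fewer than $k$ coordinates lie in bad blocks of level $j(k)$, for every $k$. Hence all $u\in P_N$ satisfy $u_k^*\leq32(3+s)T_{j(k)}/m$. Together with \eqref{Tj-bound} and the bound $u_k^*\leq2$, this proves \eqref{order-stat}.
\end{proof}

\section{Lower bounds for general frames}\label{lower-sec}

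We now show that no frame does better. Given the frame and the noise, we construct one point of $P_N$ that has large coordinates at all scales together. The following lemma is a form of Gluskin's Gaussian argument \cite{Gl} for finding a long vector in an intersection of slabs.

\begin{lemma}\label{slab-lem}
Let $M$ be a symmetric $k\times k$ matrix with eigenvalues in $[0,1]$ and $\tr M\geq k/2$. Let $y_n\in\R^k$ be finitely many vectors with $\sum_n\|y_n\|_2^4\leq k$. Then there is $z\in[-1,1]^k$ such that $|\langle z,y_n\rangle|\leq1$ for all $n$, and $\langle Mz,z\rangle\geq k/100$.
\end{lemma}

\begin{proof}
A standard normal variable $\gamma$ satisfies $\Pr[s|\gamma|\leq1]\geq e^{-6s^4}$ for all $s\geq0$. For $s^4\leq1/6$ this follows from the lower bound $1-3s^4$. For larger $s$ it follows from the lower bound $\frac23\min\{1,1/s\}$.

Let $\mathcal K=\{z\in[-1,1]^k:|\langle z,y_n\rangle|\leq1\hbox{ for all }n\}$, and let $g$ be a standard Gaussian vector. \v Sid\'ak's inequality \cite{Si} states that the Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures. Thus
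$$\Pr[g/4\in\mathcal K]\geq\exp(-6\cdot2k/4^4)=e^{-3k/64}.$$
If $\langle Mz,z\rangle<k/100$ on all of $\mathcal K$, then
$$\E e^{-\langle Mg,g\rangle/2}\geq e^{-8k/100-3k/64}>2^{-k/4}.$$
But $1+\lambda\geq2^\lambda$ on $[0,1]$, so this expectation equals $\det({\rm Id}+M)^{-1/2}\leq2^{-k/4}$. This is a contradiction.
\end{proof}

Our second main theorem is stated for deterministic frames. By conditioning, it also applies to any random frame that is independent of the noise.

\begin{theorem}\label{lower-thm}
For all $N\geq d$, every frame of $N$ vectors in $\R^d$, and every symmetric norm, $\E W_N\geq c\,\delta\,\Gamma$.
\end{theorem}

\begin{proof}
The polytope $P_N$ contains $\min_n(1-|\epsilon_n|)\,e_1$, so $\E W_N\geq\|e_1\|/(N+1)$. The constant profile $a_k=\sqrt d$ shows that $\Gamma\leq d^{5/2}\|e_1\|/N$. This settles the case $d<10^4$, and we assume that $d\geq10^4$.

\medskip
\noindent {\em Step I.} We first remove the constraints that have very little slack. Let $R=8r$ and $t_n=R(1-|\epsilon_n|)$. The $t_n$ are independent and uniform on $[0,R]$, and
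\begin{equation}\label{slack}
|\langle v,\varphi_n\rangle|\leq t_n\hbox{ for all }n\quad\implies\quad v/R\in P_N.
\end{equation}
The set $F=\{n:t_n<1\}$ has expected size $d/8$, so $|F|\leq d/4$ with probability at least $1/2$. We condition on such a set $F$ for the rest of the proof, and it suffices to bound the conditional expectation of $W_N$. The variables $t_n$, $n\notin F$, are now independent and uniform on $[1,R]$. All sums over $n$ below run over $n\notin F$.

Let $\Pi$ be the orthogonal projection onto $\{\varphi_n:n\in F\}^\perp$, and let $\psi_{ni}$ be the $i$th coordinate of $\Pi\varphi_n$. Then $\sum_i\psi_{ni}^2\leq1$. Since $\sum_i(1-\Pi_{ii})\leq d/4$ and $\sum_{i,n}\psi_{ni}^2\leq rd$, the set
\begin{equation}\label{good-set}
I=\Big\{i:\ \Pi_{ii}\geq\frac12\ \hbox{ and }\ \sum_n\psi_{ni}^2\leq4r\Big\}
\end{equation}
has at least $d/4$ elements.

\medskip
\noindent {\em Step II.} This step contains the energy budget. Throughout, $T$ ranges over the powers of two in $[1,r]$. Define the event
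$$E_{i,T}=\{T|\psi_{ni}|\leq t_n\hbox{ for all }n\notin F\}.$$
The $n$th of these conditions fails with probability
\begin{equation}\label{pi-def}
\pi_{ni}(T)=\frac{(T|\psi_{ni}|-1)_+}{R-1}\leq\frac{T|\psi_{ni}|}{7r}\leq\frac17.
\end{equation}
Thus $\Pr[E_{i,T}]\geq e^{-2L_i(T)}$, where $L_i(T)=\sum_n\pi_{ni}(T)$. Because $\pi_{ni}(T)$ vanishes unless $T|\psi_{ni}|>1$, every $i\in I$ satisfies
$$\sum_T\frac{L_i(T)}{T^2}\leq\frac1{7r}\sum_n|\psi_{ni}|\sum_{T:\,T|\psi_{ni}|>1}\frac1T\leq\frac2{7r}\sum_n\psi_{ni}^2\leq\frac87.$$
Let $L(T)$ be twice the average of $L_i(T)$ over $i\in I$, and let $I_T=\{i\in I:L_i(T)\leq L(T)\}$. Then
\begin{equation}\label{budget}
|I_T|\geq\frac d8,\qquad L(1)=0,\qquad\sum_T\frac{L(T)}{T^2}\leq3.
\end{equation}

\medskip
\noindent {\em Step III.} We next select coordinates that interfere little with one another. Give the coordinates independent labels $\tau_i$, also independent of the noise, with $\Pr[\tau_i=T]=T^{-9}/16$, and with $\tau_i=0$ otherwise. Note that $\E\tau_i^8\leq1/8$. Define
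\begin{gather*}
X_i=\sum_{k\neq i}\tau_k^8\sum_n\frac{\psi_{ni}^2\psi_{nk}^2}{t_n^4},\\
B_T=\{i\in I_T:\tau_i=T\hbox{ and }E_{i,T}\hbox{ occurs}\},\qquad A_T=\{i\in B_T:X_i<1\}.
\end{gather*}
The sets $A_T$ are disjoint. With $x_T=10^{-4}\,d\,T^{-9}e^{-4L(T)}$, we claim that
\begin{equation}\label{count}
x_T\geq1\quad\implies\quad\Pr\big[\,|A_T|\geq x_T\big]\geq1/2.
\end{equation}

Fix $T$ with $x_T\geq1$, and write $\rho=T^{-9}/16$ and $\pi_{ni}=\pi_{ni}(T)$. By Step II,
$$\nu:=\E|B_T|\geq\rho\,d\,e^{-2L(T)}/8.$$
For $i\neq k$ we have $\Pr[E_{i,T}\cap E_{k,T}]=\prod_n(1-\max\{\pi_{ni},\pi_{nk}\})$. The product $\Pr[E_{i,T}]\Pr[E_{k,T}]$ is this number multiplied by $\prod_n(1-\min\{\pi_{ni},\pi_{nk}\})$. So the covariance of the two events is at most $\sum_n\min\{\pi_{ni},\pi_{nk}\}$.

For each $n$, at most $T^2$ indices $k$ have $\pi_{nk}>0$. For $i\in I_T$, the sum of these covariances over $k$ is therefore at most $T^2L_i(T)\leq3T^4$. Hence
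$$\frac{\Var|B_T|}{\nu^2}\leq\frac{\nu+3\rho^2dT^4}{\nu^2}\leq\frac{320\,T^9e^{4L(T)}}d\leq\frac1{16}.$$
By Chebyshev's inequality, $|B_T|\geq\nu/2$ with probability at least $3/4$.

Now condition on $i\in B_T$. The other labels keep their law and remain independent of the noise. Each $t_n$ becomes uniform on $[\max\{1,T|\psi_{ni}|\},R]$, an interval of length at least $7r$, so the mean of $t_n^{-4}$ is at most $1/(21r)$. By \eqref{good-set},
$$\E[X_i\mid i\in B_T]\leq\frac18\cdot\frac{4r}{21r}<\frac1{16}.$$
Thus $\E|B_T\setminus A_T|\leq\nu/16$, and $|B_T\setminus A_T|\leq\nu/4$ with probability at least $3/4$. Since $\nu/4\geq x_T$, the claim \eqref{count} follows.

\medskip
\noindent {\em Step IV.} Let $Y=\sum_TT\,\one_{A_T}$. We show that, for every outcome of the noise and the labels,
\begin{equation}\label{W-Y}
W_N\geq\frac{\|Y\|}{500R}.
\end{equation}

For $i\in A:=\bigcup_TA_T$ and $n\notin F$, put $b_{ni}=\tau_i^2\psi_{ni}/t_n$. If $\tau_i\leq\tau_k$ then $b_{ni}^2b_{nk}^2\leq\tau_k^8\psi_{ni}^2\psi_{nk}^2/t_n^4$. The conditions $X_i<1$ and the events $E_{i,T}$ therefore imply the following.
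\begin{itemize}
\item[(a)] For each $n$, at most one $i\in A$ has $|b_{ni}|\geq1$.
\item[(b)] For each $T$, $\ \sum_n\sum_{i\neq k\in A_T}b_{ni}^2b_{nk}^2\leq|A_T|$.
\item[(c)] For each $n$ and each $i\in A_T$, $\ |b_{ni}|\leq T$.
\end{itemize}

Suppose that $A_T$ is nonempty. Let $y_n$ be the vector $(b_{ni})_{i\in A_T}$ with one entry of largest modulus replaced by zero. If $S$ is the sum and $S_0$ is the largest of the numbers $b_{ni}^2$, $i\in A_T$, then
$$\|y_n\|_2^4=(S-S_0)^2\leq S^2-SS_0\leq\sum_{i\neq k\in A_T}b_{ni}^2b_{nk}^2.$$
By (b) and \eqref{good-set}, Lemma \ref{slab-lem} applies to these vectors and to the principal submatrix of $\Pi$ indexed by $A_T$. It gives a vector $z_T\in[-1,1]^d$, supported on $A_T$, with
\begin{equation}\label{zT}
\Big|\sum_{i\in A_T}b_{ni}z_T(i)\Big|\leq1+\max_{i\in A_T}|b_{ni}|
\qquad\hbox{and}\qquad\langle\Pi z_T,z_T\rangle\geq\frac{|A_T|}{100}.
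\end{equation}

For signs $\sigma_T=\pm1$, let $v_\sigma=\sum_T\sigma_TT\,\Pi z_T$, where empty sets $A_T$ are omitted. This vector is orthogonal to $\varphi_n$ for $n\in F$. For $n\notin F$, it follows from \eqref{zT}, (a) and (c) that
$$\frac{|\langle v_\sigma,\varphi_n\rangle|}{t_n}\leq\sum_T\frac1T\Big(1+\max_{i\in A_T}|b_{ni}|\Big)\leq1+\sum_T\frac2T\leq5.$$
By \eqref{slack}, $v_\sigma/(5R)\in P_N$ for every choice of signs.

Multiply $v_\sigma$ coordinatewise by $\sum_T\sigma_T\one_{A_T}$ and average over all signs. The result vanishes outside $A$, agrees with $T\,\Pi z_T$ on each $A_T$, and has norm at most $5RW_N$. By \eqref{zT}, the moduli of its coordinates have average at least $T/100$ on $A_T$. Taking moduli and averaging over each $A_T$ proves \eqref{W-Y}.

\medskip
\noindent {\em Step V.} It remains to extract a profile. Let $\alpha_k$ be the largest $T$ with $k\leq x_T$, and let $\alpha_k=0$ if there is none. By \eqref{count}, $\E Y_k^*\geq\alpha_k/2$. Convexity and \eqref{W-Y} give
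\begin{equation}\label{W-alpha}
\E W_N\geq\frac{\|\E Y^*\|}{500R}\geq\frac{\|\alpha\|}{8000\,r}.
\end{equation}
Since $x_1=10^{-4}d\geq1$, we have $\alpha_k\geq1$ for at least $d/(2\cdot10^4)$ values of $k$. By \eqref{one-A}, $\|\one\|\leq C\|\alpha\|$.

Let $a_k$ be the smallest $T$ with $k>x_T$, and let $a_k=\infty$ if there is none. If $1<a_k<\infty$ then $\alpha_k\geq a_k/2$, and if $a_k=\infty$ then $\alpha_k\geq r/2$. In all cases $\min\{r,a_k\}\leq1+2\alpha_k$. Moreover, by \eqref{budget},
$$\sum_{k=1}^d\frac1{k\,a_k^2}\leq\sum_T\frac1{T^2}\sum_{x_T<k\leq d}\frac1k\leq\sum_T\frac{1+\ln10^4+9\ln T+4L(T)}{T^2}\leq C_0^2$$
for an absolute constant $C_0\geq1$. So $C_0a$ is a profile, and
$$\Gamma\leq\frac{C_0}r\|\min(r,a)\|\leq\frac{C_0}r\big(\|\one\|+2\|\alpha\|\big)\leq\frac Cr\|\alpha\|.$$
The theorem follows by comparing this with \eqref{W-alpha}.
\end{proof}

\section{Optimal error in $\ell^p$ and Orlicz norms}\label{cor-sec}

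Theorems \ref{upper-thm} and \ref{lower-thm} prove \eqref{main}, and we now evaluate it. For $1\leq p\leq\infty$ let $\bar p=\min\{p,\ln(ed)\}$.

\begin{corollary}\label{lp-cor}
For all $N\geq d$ and $1\leq p\leq\infty$,
$$\inf_\Phi\E W_{N,p}\asymp\delta\,d^{1/p}\min\Big\{1,\frac{d\sqrt{\bar p}}N\Big\}.$$
\end{corollary}

\begin{proof}
The profile $a\equiv\infty$ gives $\Gamma\leq d^{1/p}$. The sequence $g_k=\sqrt{\bar p}\,(d/k)^{1/(2\bar p)}$ is also a profile, because $\sum_{k\leq d}k^{1/\bar p-1}\leq\bar p\,d^{1/\bar p}$. It satisfies
\begin{equation}\label{g-norm}
\|g\|_p\leq\|g\|_{\bar p}\leq\sqrt{\bar p}\,(2d)^{1/\bar p}\leq2e\sqrt{\bar p}\,d^{1/p}.
\end{equation}

Conversely, let $a$ be a nonincreasing profile and let $k=\lceil de^{-\bar p}\rceil$. Either $k=1$ or $k\leq2de^{-\bar p}$, and in both cases \eqref{profile-lower} gives $a_k^2\geq\bar p/4$. Hence
$$\|\min(1,a/r)\|_p\geq k^{1/p}\min\{1,a_k/r\}\geq e^{-1}d^{1/p}\min\{1,\sqrt{\bar p}/(2r)\}.\qedhere$$
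\end{proof}

For a single $p$, nothing is lost by insisting that all consistent estimates be good. The next result shows that no estimator can do better, with any frame. Its proof is Le Cam's two-point method, applied after the noise in some of the measurements has been fixed. A similar device of revealing measurements appears in \cite{CS}.

\begin{proposition}\label{minimax-prop}
Let $N\geq d$ and $1\leq p\leq\ln(ed)$, and put $\Delta=\delta\,d^{1/p}\min\{1,\sqrt p/r\}$. Some frame satisfies $(\E W_{N,p}^p)^{1/p}\leq C\Delta$. For every frame and every estimator $\widetilde x$, consistent or not, $\sup_x(\E\|\widetilde x-x\|_p^p)^{1/p}\geq c\Delta$.
\end{proposition}

\begin{proof}
For the first claim we may assume that $r\geq18$. Let $j\geq2$ be the least integer with $4^j\geq p$. Use the frame from Step II of Theorem \ref{upper-thm} with $w_j=1/2$, and $w_l=2^{-l}$ for $l\neq j$. Then $T_j\leq\sqrt{32p}$. For a block $B$ of level $j$, the inequality $Z_B\leq e^{Z_B-1}$ and \eqref{block-bound} give $\E Z_B^{|B|}\leq1$, and so $\E Z_B^p\leq1$. The claim follows from \eqref{block-bound} and $|u_i|\leq2$.

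For the second claim, let $R=8r$ and $h(t)=\min\{1,R(1-|t|)_+\}$. Given the noise, place each $n$ in a set $F$ independently with probability $1-h(\epsilon_n)^2$. Then $\Pr[n\in F]=\theta:=2/(3R)$, so $|F|\leq d/4$ with probability at least $1/2$. Condition on such a set $F$ and on $\epsilon_n$ for $n\in F$. Define $\Pi$, $\psi_{ni}$ and $I$ from this $F$ as in \eqref{good-set}.

The remaining noise variables are independent, with the unimodal density $f=h^2/(2-2\theta)$. We have $f\leq1$ and $\int((\sqrt f)')^2\leq2R$. It follows that
$$1-\int\sqrt{f(t)f(t-s)}\,dt\leq\min\{Rs^2,|s|\}.$$
Let $T=\min\{\sqrt p,r\}$, fix $i\in I$, and let $v=(T/R)\Pi e_i$. Replacing $x$ by $x+v$ leaves the measurements in $F$ unchanged, and shifts the others by $T\psi_{ni}/R\in[-\frac18,\frac18]$. So the Hellinger affinity of the two conditional laws of the data is at least
$$\exp\Big(-\frac{2T^2}R\sum_n\psi_{ni}^2\Big)\geq e^{-T^2}\geq e^{-p}.$$

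The integral of the minimum of two densities is at least half the square of their affinity. Since $v_i\geq T/(2R)$, the probabilities that the error in coordinate $i$ is at least $T/(4R)$, under $x$ and under $x+v$, add up to at least $e^{-2p}/2$. Average $x$ over a large cube. The averages of these two probabilities differ by an amount that tends to zero, uniformly, as the cube grows. Summing over $i\in I$ and removing the conditioning gives
$$\sup_x\E\|\widetilde x-x\|_p^p\geq\frac d{32}\,e^{-2p}\Big(\frac T{4R}\Big)^p.\qedhere$$
\end{proof}

The frames in Corollary \ref{lp-cor} depend on $p$, and this dependence cannot be removed.

\begin{corollary}\label{universal-cor}
If $d\geq100$ and $N\geq d\ln(ed)$, then
$$\inf_\Phi\ \sup_{1\leq p\leq\infty}\ \frac{\E W_{N,p}}{\delta\sqrt{\bar p}\,d^{1/p}/r}\ \asymp\ \sqrt{\ln\ln d}.$$
\end{corollary}

\begin{proof}
Let $\Lambda=\sum_{k\leq d}1/(k\ln(ed/k))\leq C\ln\ln d$. Then $a_k=\sqrt{\Lambda\ln(ed/k)}$ is a profile. Since $\ln y\leq\bar p\,y^{1/\bar p}$, we have $a\leq\sqrt{e\Lambda}\,g$ for every $p$, with $g$ as in \eqref{g-norm}. The upper bound follows from Theorem \ref{upper-thm}.

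For the lower bound, let $J=\lfloor\log_4\ln d\rfloor\geq1$, $p_j=4^j$ and $k_j=\lceil de^{-p_j}\rceil$. Consider the symmetric norm
$$\|u\|=\frac1J\sum_{j=1}^J\frac{\|u\|_{p_j}}{\sqrt{p_j}\,d^{1/p_j}}.$$
For any frame, the supremum in the statement is at least $r\,\E W_N$, and hence at least $cr\Gamma$.

Let $a$ be a nonincreasing profile. For $1\leq j\leq J$,
$$\sum_{k_j\leq k<k_{j-1}}\frac1k\geq\frac34p_j-\ln2\geq\frac{p_j}2,$$
so $\sum_{j=1}^Jp_j/a_{k_j}^2\leq2$. Thus $a_{k_j}\geq\frac12\sqrt{Jp_j}$ for at least half of the indices $j$. As $r\geq\sqrt{Jp_j}$, each such $j$ satisfies
$$\|\min(r,a)\|_{p_j}\geq\tfrac12k_j^{1/p_j}\sqrt{Jp_j}\geq\tfrac1{2e}\,d^{1/p_j}\sqrt{Jp_j}.$$
Therefore $r\Gamma\geq\sqrt J/(4e)$.
\end{proof}

We can now say exactly which tails can be imposed on the coordinate errors. Let $\omega:[0,\infty)\to[0,\infty)$ be convex and strictly increasing, with $\omega(0)=0$, and consider the Orlicz norm
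$$\|u\|_\omega=\inf\Big\{\lambda>0:\ \frac1d\sum_{i=1}^de^{\omega(|u_i|/\lambda)}\leq2\Big\}.$$
If $\|u\|_\omega\leq\lambda$, then for every $t$ at most a fraction $2e^{-\omega(t)}$ of the coordinates exceed $t\lambda$ in modulus.

\begin{corollary}\label{integral-cor}
The following are equivalent.
\begin{itemize}
\item[(i)] There is $K<\infty$ such that, for all $N\geq d\geq1$, some frame satisfies $\E\max_{u\in P_N}\|u\|_\omega\leq K\delta d/N$.
\item[(ii)] $\displaystyle\int_1^\infty\frac{\omega(t)}{t^3}\,dt<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
If $\|\min(r,a)\|_\omega<r\|e_1\|_\omega$, then $\min(r,a)=a$. Taking $r$ large in \eqref{main}, we see that (i) holds exactly when there are profiles in all dimensions whose norms $\|a\|_\omega$ have a common bound $K'$. We use the identity
\begin{equation}\label{layer}
\sum_k\frac1{k\,a_k^2}=2\int_0^\infty\frac1{t^3}\sum_{k:\,a_k\leq t}\frac1k\ dt.
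\end{equation}

Suppose that such profiles exist, and take them nonincreasing. Then $\omega(a_k/K')\leq\ln(2d/k)$, so $a_k\leq K't$ whenever $k\geq2de^{-\omega(t)}$. The sum of $1/k$ over these $k\leq d$ tends to $(\omega(t)-\ln2)_+$ as $d\to\infty$. Applying \eqref{layer} to $a/K'$ and using Fatou's lemma gives
$$2\int_0^\infty(\omega(t)-\ln2)_+\,t^{-3}\,dt\leq(K')^2,$$
which proves (ii).

Conversely, assume (ii), and let $a_k=\omega^{-1}(\frac12\ln(ed/k))$. By convexity,
$$\frac1d\sum_ke^{\omega(a_k/2)}\leq\frac1d\sum_k(ed/k)^{1/4}\leq\frac43e^{1/4}<2,$$
so $\|a\|_\omega\leq2$. The inner sum in \eqref{layer} is empty for $t<\omega^{-1}(1/2)$, and is otherwise at most $2\omega(t)$. So \eqref{layer} is bounded independently of $d$, and a fixed multiple of $a$ is a profile.
\end{proof}

Thus $\omega(t)=t^\beta$ can be imposed for every $1\leq\beta<2$, but the Gaussian exponent $\omega(t)=t^2$ cannot. Our last example shows that this obstruction comes from allowing an arbitrary solution of \eqref{consistent}.

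\begin{example}[The centroid]
Let the frame be uniformly random, with $d\geq2$ and $N\geq Cd\ln d$, and let $\widetilde x$ be the centroid of the set of consistent estimates. Its error has a rotation invariant law. If $g$ is a standard Gaussian vector, then \eqref{PW-bound} gives
$$\E\|\widetilde x-x\|_p=\E\|\widetilde x-x\|_2\ \frac{\E\|g\|_p}{\E\|g\|_2}\leq C\delta\sqrt{\bar p}\,d^{1/p}/r$$
for all $p$ at once. For the same frame, the worst consistent estimate loses a factor of order $\sqrt{d/\ln d}$ at $p=\infty$, by Proposition \ref{random-prop}. Corollary \ref{universal-cor} shows that the best choice of frame reduces the loss, over all $p$ together, to order $\sqrt{\ln\ln d}$ and no further.
\end{example}

\begin{thebibliography}{99}

\bibitem{CW} R.~R. Coifman and M.~V. Wickerhauser, Entropy-based algorithms for best basis selection, {\em IEEE Trans. Inform. Theory} 38 (1992), 713--718.

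\bibitem{CS} S. Compton and T. Schramm, Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, arXiv:2608.18402.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, {\em Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{DH} D.~L. Donoho and X. Huo, Uncertainty principles and ideal atomic decomposition, {\em IEEE Trans. Inform. Theory} 47 (2001), 2845--2862.

\bibitem{Gl} E.~D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, {\em Math. USSR-Sb.} 64 (1989), 85--96.

\bibitem{Go} R. Gold, Maximal recursive sequences with 3-valued recursive cross-correlation functions, {\em IEEE Trans. Inform. Theory} 14 (1968), 154--156.

\bibitem{GVT} V.~K. Goyal, M. Vetterli and N.~T. Thao, Quantized overcomplete expansions in $\R^N$: analysis, synthesis, and algorithms, {\em IEEE Trans. Inform. Theory} 44 (1998), 16--31.

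\bibitem{J} L. Jacques, Error decay of (almost) consistent signal estimations from quantized Gaussian random projections, {\em IEEE Trans. Inform. Theory} 62 (2016); arXiv:1406.0022.

\bibitem{LMY} Y. Lin, R. Martin and M. Yang, On optimal designs for nonregular models, {\em Ann. Statist.} 47 (2019); arXiv:1802.10024.

\bibitem{PW} A.~M. Powell and J.~T. Whitehouse, Error bounds for consistent reconstruction: random polytopes and coverage processes, {\em Found. Comput. Math.} 16 (2016); arXiv:1405.7094.

\bibitem{RG} S. Rangan and V.~K. Goyal, Recursive consistent estimation with bounded noise, {\em IEEE Trans. Inform. Theory} 47 (2001), 457--464.

\bibitem{Sch} R. Schneider, {\em Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{Si} Z. \v Sid\'ak, Rectangular confidence regions for the means of multivariate normal distributions, {\em J. Amer. Statist. Assoc.} 62 (1967), 626--633.

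\bibitem{TV} N.~T. Thao and M. Vetterli, Lower bound on the mean-squared error in oversampled quantization of periodic signals using vector quantization analysis, {\em IEEE Trans. Inform. Theory} 42 (1996), 469--479.

\bibitem{YN} Y. Yi and M. Neykov, Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise, {\em Bernoulli} 30 (2024); arXiv:2108.07630.

\end{thebibliography}

\end{document}
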